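\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\U}{\mathbin{\mathrm{U}}}
\newcommand{\X}{\mathrm{X}\,}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\Is}{\mathsf{Is}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\mfid}{\underline{\mathrm{Fid}}}
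\newcommand{\codim}{\operatorname{codim}}
\newcommand{\down}{{\downarrow}}

\begin{document}
\begin{frontmatter}

\title{Qualitative Fidelity-based Satisfiability over Quantum Markov Chains: Undecidable for a Qubit, Decidable in Unrestricted Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fidelity-based quantum computation tree logic (QCTL) specifies how well the runs of a finite quantum Markov chain preserve an unknown quantum state. In this paper, we ask whether a given specification has a model at all. We study the qualitative fragment, in which minimum fidelity is compared only with $0$ and $1$. In every fixed Hilbert space dimension $d\ge2$, satisfiability is undecidable. If any finite dimension is allowed, it is decidable, and it is 2EXPTIME-complete when step bounds are written in unary. The first result comes from running a counter machine in the projective geometry of Kraus spans. The second comes from replacing super-operators by a finite combinatorial semantics. Consequently, every satisfiable qualitative formula has a model built from diagonal unitaries, and a dimension that suffices for the formula is computable, whereas the least one is not.
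\end{abstract}

\begin{keyword}
Satisfiability \sep Formal Logic \sep Quantum Computation \sep Decidability
\end{keyword}
\end{frontmatter}

\section{Introduction}
Probabilistic computation tree logic (PCTL)~\cite{HaJ89} is the standard language for branching-time properties of Markov chains (MCs). Two decision problems come with it. Model checking asks whether a given chain satisfies a formula. Satisfiability asks whether any chain does, and thereby whether a specification is consistent or follows from another one. Over finite chains, Br\'azdil \textit{et~al.}~\cite{BFKK08} proved that satisfiability is EXPTIME-complete for qualitative PCTL, whose only thresholds are $0$ and $1$. Chodil and Ku\v{c}era~\cite{ChK24} proved it undecidable for arbitrary rational thresholds.

To describe quantum programs and protocols, Feng \textit{et~al.}~\cite{FYY13} replaced transition probabilities by super-operators on a $d$-dimensional Hilbert space. Xu, Fu, Mei and Deng~\cite{XFMD21} equipped these quantum Markov chains (QMCs) with a logic, QCTL, that constrains the minimum fidelity of the super-operator accumulated along a path formula. They gave an exponential-time model checking algorithm. Some related problems are undecidable, such as reaching a fidelity threshold with given noisy gates~\cite{WCP11} and reachability in quantum Markov decision processes~\cite{YiY14}.

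All these works on quantum systems take the super-operators as input. To our knowledge, satisfiability of the fidelity-based logic has not been considered. It has a feature with no classical counterpart. A formula of~\cite{XFMD21} mentions no operator and no subspace, so it makes sense in every dimension. We may therefore ask for a model on a given quantum register, or on a register of any finite size.

In this paper, we settle both problems for qualitative formulas. Such formulas can only say whether all states are perfectly preserved, and whether some state is entirely lost. The outcome for finite QMCs is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Dimension & Qualitative satisfiability\\
\hline
$d=1$ & EXPTIME-complete, without step bounds~\cite{BFKK08}\\
each fixed $d\ge2$ & $\Sigma^0_1$-complete (Theorem~\ref{thm:fixed})\\
any finite $d$ & 2EXPTIME-complete, with unary step bounds (Theorem~\ref{thm:free})\\
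\hline
\end{tabular}
\end{center}
So one qubit yields undecidability without the numerical thresholds used in~\cite{ChK24}, and freeing the dimension restores decidability. Propositional quantum logic behaves in the opposite way: its satisfiability is decidable in each fixed dimension~\cite{HeZ16}, and its strong satisfiability is undecidable in unrestricted finite dimension~\cite{HTZ16}.

Several of our tools are borrowed. The counter gadget is von Staudt's construction of addition by perspectivities; such constructions also underlie~\cite{HeZ16}. Simulating a counter machine geometrically, with cyclic labels to tell consecutive steps apart, is the strategy of~\cite{ChK24}. Our combinatorial semantics resembles the data logics studied for XPath~\cite{Fig12}, with an additional relation between values and sets of values. Its finite models are obtained from Rosati's theorem on inclusion dependencies~\cite{Ros11}.

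The contributions of the paper are these:
\begin{enumerate}
\item qualitative satisfiability is undecidable in each dimension $d\ge2$, already at nesting depth two;
\item in unrestricted finite dimension it coincides with satisfiability in a finite combinatorial semantics, and its exact complexity is determined for unary step bounds;
\item every satisfiable qualitative formula has models with commuting transitions in all sufficiently large dimensions, but its least dimension is not computable.
\end{enumerate}

\paragraph{Organization of the paper}
Section~\ref{S2} collects facts about fidelity. Sections~\ref{S3} and~\ref{S4} recall the model and the logic. Section~\ref{S5} treats fixed dimension, and Section~\ref{S6} treats unrestricted dimension. Section~\ref{S7} concludes.

\section{Preliminaries}\label{S2}
We refer to~\cite{NiC00} for background. Let $[n]=\{1,\dots,n\}$. Let $\mathcal H$ be a Hilbert space of finite dimension $d$, with basis $\ket1,\dots,\ket d$, and let $\mathcal L$ be the $d^2$-dimensional space of operators on it. A \emph{super-operator} is a completely positive map $\E(\rho)=\sum_j K_j\rho K_j^\dag$, written $\E=\{K_j\}$. The identity super-operator is $\I$. A \emph{unitary channel} is $\{K\}$ with $K$ unitary.

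The \emph{Kraus span} $\K(\E)\subseteq\mathcal L$ is the span of the $K_j$. It does not depend on the Kraus representation. The Kraus span of a finite or convergent sum is the sum of the Kraus spans.

The minimum fidelity of a trace-nonincreasing $\E$ satisfies
\[
\mfid(\E)^2=\min_{\|\psi\|=1}\sum_j|\bra\psi K_j\ket\psi|^2 .
\]
A unit vector $\psi$ \emph{kills} an operator $K$ if $\bra\psi K\ket\psi=0$. It kills a subspace of $\mathcal L$ if it kills every element. A subspace is \emph{null} if some unit vector kills it. Then
\begin{equation}\label{eq:01}
\mfid(\E)=0\iff\K(\E)\text{ is null},\qquad \mfid(\E)=1\iff\E=\I .
\end{equation}
For the second equivalence, equality in $\sum_j|\bra\psi K_j\ket\psi|^2\le\sum_j\|K_j\psi\|^2\le1$ for all $\psi$ makes every vector an eigenvector of every $K_j$, so the $K_j$ are scalars.

The next notion lets us measure the dimension of a subspace by nullity tests alone.

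\begin{definition}
Subspaces $Y_1,\dots,Y_r$ of $\mathcal L$ are \emph{critical over} a subspace $Z$ if $Z+\sum_jY_j$ is not null, while $Z+\sum_{j\ne i}Y_j$ is null for every $i$. A subspace is \emph{tame} if it consists of all the operators killed by every member of some set of unit vectors.
\end{definition}

\begin{lemma}\label{lem:crit}
\begin{enumerate}
\item If $Y_1,\dots,Y_r$ are critical over $Z$, then $\codim Z\ge r$.
\item If $Y_1,\dots,Y_{d^2}$ are critical over $0$, then they are one-dimensional and independent.
\item If $Z$ is tame of codimension $r$, then $\mathcal L$ has a basis $K_1,\dots,K_{d^2}$ such that the $K_j$ with $j>r$ span $Z$, the spaces $\mathbb CK_1,\dots,\mathbb CK_{d^2}$ are critical over $0$, and the first $r$ of them are critical over $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi_i$ kill $Z+\sum_{j\ne i}Y_j$. It does not kill $Y_i$. Hence the functionals $K\mapsto\bra{\psi_i}K\ket{\psi_i}$ are independent. They vanish on $Z$, which gives~(1). If $r=d^2$, they form a basis of the dual space, and the $Y_i$ are spanned by the elements of the dual basis. This gives~(2).

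For~(3), choose $r$ independent functionals of this form with common kernel $Z$. Functionals of this form span the dual of $\mathcal L$, so we can extend the choice to a basis consisting of such functionals. Let $(K_j)$ be the dual basis. The $i$th chosen vector kills all $K_j$ with $j\ne i$, and $\mathcal L$ itself is not null. \qed
\end{proof}

\section{Quantum Markov Chain}\label{S3}
\begin{definition}[\cite{FYY13}]
A \emph{QMC} of dimension $d$ is a triple $(S,Q,L)$. Here $S$ is a finite set of states, and $L$ labels states by sets of atomic propositions. Each $Q(s,t)$ is a super-operator on $\mathcal H$, and $\sum_tQ(s,t)$ preserves the trace for every $s$.
\end{definition}

A pair $(s,t)$ with $Q(s,t)\ne0$ is a \emph{transition}. We call it \emph{unitary} if $Q(s,t)$ is a positive multiple of a unitary channel. A path $w=s_0\cdots s_n$ follows transitions. It has length $n$ and super-operator $Q(w)=Q(s_{n-1},s_n)\circ\dots\circ Q(s_0,s_1)$, which is $\I$ for $n=0$. The QMCs of dimension one are the finite MCs.

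\begin{example}[Measurement]\label{ex:meas}
Let $K_1,\dots,K_r$ be any nonzero operators. For small $\eta>0$, give a state $s$ the transitions $Q(s,t_j)=\{\eta K_j\}$ and
\[
Q(s,t_0)=\Bigl\{\bigl(\mathbf I-\eta^2\textstyle\sum_jK_j^\dag K_j\bigr)^{1/2}\Bigr\}.
\]
Let each $t_j$ loop with $\I$. Label $t_j$ by a proposition $y_j$ for $j\ge1$, and leave $t_0$ unlabelled. We say that $s$ \emph{displays} $K_j$ at $y_j$.
\end{example}

\section{Quantum Computation Tree Logic}\label{S4}
\begin{definition}
The state formulas $\Phi$ and path formulas $p$ of \emph{qualitative QCTL} are
\[
\Phi::=\true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid\F_{=0}[p]\mid\F_{=1}[p],
\qquad
p::=\X\Phi\mid\Phi\U^{\le k}\Phi\mid\Phi\U\Phi .
\]
\end{definition}
This is the logic of~\cite{XFMD21} with thresholds $0$ and $1$. We write $\F_{>0}$ for $\neg\F_{=0}$. The \emph{depth} of a formula is the nesting depth of $\F$. In the size $|\Phi|$, step bounds are counted in unary.

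At a given state, a path formula $p$ either \emph{accepts}, \emph{rejects}, or \emph{continues} as a formula $p^+$:
\begin{itemize}
\item $\X\Phi$ continues as $\false\U\Phi$;
\item $\Phi_1\U\Phi_2$ accepts if $\Phi_2$ holds, continues as itself if $\Phi_1\wedge\neg\Phi_2$ holds, and rejects otherwise;
\item $\Phi_1\U^{\le k}\Phi_2$ accepts if $\Phi_2$ holds, continues as $\Phi_1\U^{\le k-1}\Phi_2$ if $\Phi_1\wedge\neg\Phi_2$ holds and $k>0$, and rejects otherwise.
\end{itemize}
A path $s_0\cdots s_n$ is a \emph{$p$-run} if there are formulas $p=p_0,\dots,p_n$ such that $p_i$ continues at $s_i$ as $p_{i+1}$ for $i<n$. The run \emph{ends in} $(s_n,p_n)$. It is a \emph{$p$-witness} if $p_n$ accepts at $s_n$. The pair $(s,p)$ is \emph{sure} if every $p$-run from $s$ extends to a $p$-witness.

\begin{definition}
Let $\Delta_s(p)$ be the sum of $Q(w)$ over all $p$-witnesses $w$ from $s$. Then $s\models\F_{=\tau}[p]$ if $\mfid(\Delta_s(p))=\tau$. Propositions and Boolean connectives have their usual meaning.
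\end{definition}
These trace-nonincreasing super-operators are the ones computed in~\cite[Sect.~5.2]{XFMD21}. A formula is \emph{satisfiable in dimension $d$} if it holds at a state of a QMC of dimension $d$. It is \emph{satisfiable} if this is so for some finite $d$.

\begin{example}\label{ex:xi}
For $r\ge2$, consider
\[
\Xi_r=\F_{>0}\bigl[\X\textstyle\bigvee_{j\in[r]}y_j\bigr]\wedge\bigwedge_{i\in[r]}\F_{=0}\bigl[\X\bigvee_{j\ne i}y_j\bigr].
\]
It says that the spaces $\K(\Delta_s(\X y_j))$ are critical over $0$. By Lemma~\ref{lem:crit}(1), it requires $r\le d^2$. If $r\le d^2$, we display the basis of Lemma~\ref{lem:crit}(3) and distribute the labels $y_1,\dots,y_r$ over its elements, using each label at least once. So $\Xi_r$ is satisfiable exactly in the dimensions $d\ge\sqrt r$.
\end{example}

Fidelity one constrains every transition that it involves.

\begin{lemma}\label{lem:rigid}
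We have $\Delta_s(p)=\I$ if and only if $(s,p)$ is sure, all transitions on $p$-runs from $s$ are unitary, and $Q(w)$ is a multiple of $\I$ for every $p$-witness $w$ from $s$. In that case, if a $p$-run $w$ from $s$ ends in $(t,q)$, then $\Delta_t(q)$ is a unitary channel and $Q(w)$ is a positive multiple of its inverse.
\end{lemma}
\begin{proof}
Suppose that $\Delta_s(p)$ is a unitary channel $\{V\}$ and that $p$ continues at $s$. Then $\{V\}=\sum_t\Delta_t(p^+)\circ Q(s,t)$. Comparing Kraus spans, each summand is $c_t\{V\}$ with $c_t\ge0$. Both $\{V\}$ and $\sum_tQ(s,t)$ preserve the trace, and no $\Delta_t(p^+)$ increases it. Hence $\operatorname{tr}Q(s,t)(\rho)=c_t$ for every density operator $\rho$, and $c_t>0$ for every successor $t$.

Fix a successor $t$, and write $\Delta_t(p^+)=\{L_i\}$ and $Q(s,t)=\{K_j\}$. All products $L_iK_j$ are multiples of $V$. One of them, say $L_1K_1$, is nonzero. So $L_1$ and $K_1$ are invertible, every $K_j$ is a multiple of $K_1$, and every $L_i$ is a multiple of $L_1$. The trace identity now shows that the transition is unitary with weight $c_t$. Therefore $\Delta_t(p^+)$ is a unitary channel.

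Induction along runs gives necessity and the last assertion. Sureness follows because $\Delta_t(q)\ne0$ at the end of each run.

Conversely, the weights of the unitary transitions define a finite MC on the pairs $(t,q)$ in which runs end. Acceptance is reachable from each of these pairs. So the witnesses have total weight one. \qed
\end{proof}

\section{Undecidability in Fixed Dimension}\label{S5}
Fix $d\ge2$ and a two-counter machine. Each non-halting instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. Whether the machine halts from instruction $1$ with both counters zero is $\Sigma^0_1$-complete~\cite{Min67}. We reduce this problem to satisfiability in two steps:
\begin{enumerate}
\item encoding computations by subspaces of $\mathcal L$, and
\item describing those subspaces by a formula.
\end{enumerate}

\subsection{Encoding computations by subspaces}
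Call a subspace of $\mathcal L$ a \emph{point} if it has codimension $3$, and a \emph{line} if it has codimension $2$. A \emph{snapshot} consists of an instruction number, bits $z_1,z_2$, and values for the subspace variables $\Lambda_1,\Lambda_2,A,O_1,O_2,C_1,C_2,E_1,E_2$. For $i,j\in[2]$ it must satisfy the following.
\begin{itemize}
\item[(I1)] $\Lambda_1$ and $\Lambda_2$ are null lines, and the other variables are points.
\item[(I2)] Each of $C_i+\Lambda_1$, $E_i+\Lambda_2$ and $C_i+E_i+O_1$ has codimension at least $2$.
\item[(I3)] $O_i+\Lambda_j$ is not null.
\item[(I4)] If $z_i$ holds, then $\codim(C_i+A)\ge3$. Otherwise $A+O_1$ is null and $C_i+A+O_1$ is not.
\end{itemize}
Let $r_Z\in\{2,3\}$ be the codimension prescribed for a variable $Z$.

A \emph{history} is a finite sequence of snapshots. It starts with instruction $1$ and $z_1\wedge z_2$, follows the program with $z_i$ as the outcome of the zero test on counter $i$, and ends with the halting instruction. With primes referring to the next snapshot, each step must satisfy the following.
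\begin{itemize}
\item[(S1)] $\codim(Z+Z')\ge r_Z$ for $Z=\Lambda_1,\Lambda_2,A,O_1,O_2$, and for $Z=C_i$ if counter $i$ is unchanged.
\item[(S2)] If counter $i$ is incremented, then $\codim(E_i+O_2+C_i')\ge2$ and $z_i'$ is false.
\item[(S3)] If counter $i$ is decremented, then $\codim(E_i'+O_2+C_i)\ge2$.
\end{itemize}

\begin{lemma}\label{lem:history}
The machine halts if and only if it has a history. If it halts, there is a history in which all variables are tame, and every sum required to have codimension at least $r$ is tame of codimension exactly $r$.
\end{lemma}
\begin{proof}
Take a history. By (S1), the values of $\Lambda_1,\Lambda_2,A,O_1,O_2$ are constant, and an unchanged counter keeps its $C_i$. By (I2), $C_i\subseteq\Lambda_1$ and $E_i\subseteq\Lambda_2$. By (I1) and (I3), neither $O_i$ lies in either line. By (I4), $z_i$ holds exactly when $C_i=A$.

Let $O\in\{O_1,O_2\}$. Let $Y$ be a point in one of the two lines, and let $Z$ be a point in the other line $\Lambda$, with $\codim(Y+Z+O)\ge2$. Since $O\ne Y$, the space $Y+O$ has codimension at most $2$. So it is a line containing $Z$. It contains $O$ and thus differs from $\Lambda$. Hence $Z=(Y+O)\cap\Lambda$ is determined by $Y$ and $O$.

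For points $C,C'\subseteq\Lambda_1$, put $\nu(C)=C'$ if there is a point $E\subseteq\Lambda_2$ such that $C+E+O_1$ and $E+O_2+C'$ both have codimension at least $2$. By the preceding paragraph, $\nu$ is a partial injection. An increment gives $C_i'=\nu(C_i)\ne A$, and a decrement gives $C_i=\nu(C_i')$.

By induction, the history follows the actual computation and has this property: when counter $i$ has value $n$, we have $C_i=\nu^n(A)$ and $\nu^j(A)\ne A$ for $0<j\le n$. Indeed, the property makes $z_i$ the correct outcome of the zero test, and each instruction preserves it. So the machine halts.

Conversely, let $\vec\sigma$ be the triple of Pauli matrices on the qubit spanned by $\ket1,\ket2$. For a subspace $W\subseteq\mathbb R^3$, let $Z(W)$ consist of the operators whose compression to this qubit lies in the complex span of $\{v\cdot\vec\sigma:v\in W\}$. Then
\[
\codim Z(W)=4-\dim W,\qquad Z(W)+Z(W')=Z(W+W').
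\]
The space $Z(W)$ contains the projector onto the orthogonal complement of the qubit. So a unit vector kills $Z(W)$ exactly when it lies in the qubit and its Bloch vector is orthogonal to $W$. A great circle of Bloch vectors supplies three independent functionals, and an antipodal pair supplies two. Hence $Z(W)$ is tame and null for $\dim W\in\{1,2\}$, and $Z(\mathbb R^3)$ is not null.

Assign to $\Lambda_1$ and $\Lambda_2$ the spaces $Z(W)$ for the planes $v_2=0$ and $v_2=v_3$. When counter $i$ has value $n$, assign to $A,O_1,O_2,C_i,E_i$ the spaces $Z(\mathbb Rv)$ for
\[
v=(0,0,1),\quad(0,1,0),\quad(1,-1,0),\quad(n,0,1),\quad(n,1,1),
\]
respectively. We have $(n,0,1)+(0,1,0)=(n,1,1)$ and $(n,1,1)+(1,-1,0)=(n+1,0,1)$. The vectors of $O_1,O_2$ lie in neither plane, and those of $C_i,A,O_1$ are independent for $n\ne0$. So a halting computation gives a history of the required kind. \qed
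\end{proof}

\subsection{Describing histories by a formula}
We use propositions for the instruction numbers, for $z_1,z_2$, and for three \emph{phases} $h_b$ with $b\in\mathbb Z_3$. We also use a proposition $\mathtt{exit}$ and further propositions called \emph{ports}. Put $\mathtt{out}=\bigwedge_b\neg h_b$. For a disjunction $H$ of phases and a set $Y$ of ports, let
\[
p_{H,Y}=H\U\bigl(\mathtt{out}\wedge\textstyle\bigvee Y\bigr),\qquad \K_H(s,Y)=\K(\Delta_s(p_{H,Y})).
\]
Since $H$ excludes $\mathtt{out}$, we have $\K_H(s,Y)=\sum_{y\in Y}\K_H(s,\{y\})$. The formula $\F_{=0}[p_{H,Y}]$ says that this space is null. As in Example~\ref{ex:xi}, a Boolean combination $\mathsf{Crit}_H(Y;y_1,\dots,y_r)$ of such formulas says that the spaces $\K_H(s,\{y_j\})$ are critical over $\K_H(s,Y)$.

For each phase $b$, a variable $Z$ gets ports $Z^b_1,\dots,Z^b_{d^2}$. Let $Z^b$ be the set of those with index greater than $r_Z$. The value of $Z$ at a state $s$ of phase $b$ is defined to be $\K_{h_b}(s,Z^b)$. At phase $b$ we translate the conditions on subspaces as follows.
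\begin{itemize}
\item Condition (I1) becomes $\mathsf{Crit}_{h_b}(\emptyset;Z^b_1,\dots,Z^b_{d^2})$ for every variable $Z$.
\item Nullity of a sum of variables becomes $\F_{=0}[p_{h_b,Y}]$, where $Y$ is the union of their sets $Z^b$.
\item A requirement that a sum have codimension at least $r$ becomes $\mathsf{Crit}_{h_b\vee h_{b+1}}(Y;y_1,\dots,y_r)$. Here $Y$ collects $Z^b$ for each unprimed summand $Z$, and $Z^{b+1}$ for each primed summand $Z'$. The ports $y_j$ are private to this requirement and this phase.
\end{itemize}

Let $\mathsf{Inv}$ say that $\mathtt{exit}$ is false, that exactly one phase and one instruction number hold, and that the translations of (I1)--(I4) hold at that phase.

Let $\mathsf{Step}$ say that the instruction is not the halting one, that the applicable codimension requirements of (S1)--(S3) hold in translation, and that $\F_{=1}[\X(\mathtt{exit}\vee\mathsf{Next})]$ holds. Here $\mathsf{Next}$ asserts the next phase, the next instruction number, and $\neg z_i$ if counter $i$ is incremented. Formally, $\mathsf{Step}$ is a conjunction over the possible phases, instructions and bits. Finally, put
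\begin{equation}\label{eq:machine}
\text{(instruction $1$)}\wedge z_1\wedge z_2\wedge\F_{>0}\bigl[(\mathsf{Inv}\wedge\mathsf{Step})\U(\mathsf{Inv}\wedge\text{halting instruction})\bigr].
\end{equation}

\begin{theorem}[Undecidability]\label{thm:fixed}
For every fixed $d\ge2$, satisfiability of qualitative QCTL in dimension $d$ is $\Sigma^0_1$-complete. Hardness holds for formulas of depth two without step bounds.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:machine} holds. Its until formula has a witness. By Lemma~\ref{lem:crit}(2), the values of the variables satisfy (I1) at every state of the witness.

Let $s,s'$ be consecutive states of the witness, with $s$ of phase $b$. By Lemma~\ref{lem:rigid}, $Q(s,s')$ is a positive multiple of $\I$ and $s'\models\mathsf{Next}$. Therefore
\[
\K_{h_b}(s,Y)+\K_{h_{b+1}}(s',Y')\subseteq\K_{h_b\vee h_{b+1}}(s,Y\cup Y').
\]
The inclusion without the second summand also holds at the last state. Lemma~\ref{lem:crit}(1) now gives every codimension requirement. So the witness yields a history, and the machine halts.

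If the machine halts, take the tame history of Lemma~\ref{lem:history}, with snapshots numbered $0,\dots,n$. Create states $u_j$ and $x_j$, both of phase $j\bmod3$. Label $u_j$ with the instruction and bits of snapshot $j$, and label $x_j$ with $\mathtt{exit}$. Put $Q(u_j,u_{j+1})=Q(u_j,x_j)=\frac12\I$ for $j<n$, and $Q(u_n,x_n)=\I$. At the ports of its phase, let $x_j$ display the operators given by Lemma~\ref{lem:crit}(3). These are a full basis for each variable, and the first $r$ basis elements for each requirement of codimension $r$ that applies at $u_j$.

The formulas $p_{H,Y}$ used at $u_j$ reach ports of the current phase only through $x_j$, and ports of the next phase only through $x_{j+1}$. They reject at $u_{j+2}$. So their Kraus spans are the intended sums, and all translated conditions hold. The path $u_0\cdots u_n$ is a witness with super-operator $2^{-n}\I$. Hence \eqref{eq:machine} holds at $u_0$.

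For membership in $\Sigma^0_1$, enumerate the finite state sets together with truth values for all subformulas at all states. The family $\Delta_s(p)$ is the least completely positive solution of the equations that set $\Delta_s(p)$ to $\I$, $0$ or $\sum_t\Delta_t(p^+)\circ Q(s,t)$, according as $p$ accepts, rejects or continues. Here the order is complete positivity of the difference. The existence of a $Q$ realizing the chosen truth values is thus a first-order sentence over the reals, which is decidable~\cite{Tar51}. \qed
\end{proof}

\section{Satisfiability Checking in Unrestricted Dimension}\label{S6}
The preceding reduction depends on exhausting the space $\mathcal L$. A formula cannot force this when the dimension is free. We solve that case in four steps:
\begin{enumerate}
\item removing the super-operators,
\item reducing the resulting models to tableaux,
\item deciding whether a tableau exists, and
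\item proving a matching lower bound.
\end{enumerate}
Fix a qualitative formula $\Phi$. Let $P$ contain its path subformulas, be closed under $p\mapsto p^+$, and contain $\one=\false\U\true$ and $\zero=\false\U\false$. Thus $\one$ always accepts and $\zero$ always rejects. The least such set has size $O(|\Phi|)$, and we take this one.

\subsection{Removing the super-operators}
\begin{definition}
A \emph{frame} is a finite labelled directed graph in which every node has a successor, together with a \emph{value} $\delta(v)$ for each node $v$. It also has a relation $\perp$ between values and sets of values, satisfying:
\begin{itemize}
\item[\textup{(O1)}] $x\perp\emptyset$, and $x\perp B$ whenever $x\perp A$ and $B\subseteq A$;
\item[\textup{(O2)}] $x\perp\{x\}$ never holds;
\item[\textup{(O3)}] $x\perp\{y\}$ implies $y\perp\{x\}$.
\end{itemize}
Let $D(v,p)$ be the set of values at the ends of $p$-witnesses from $v$. We put
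\[
\begin{aligned}
v&\models\F_{=0}[p] &&\text{if }\delta(v)\perp D(v,p),\\
v&\models\F_{=1}[p] &&\text{if $(v,p)$ is sure and }D(v,p)=\{\delta(v)\}.
\end{aligned}
\]
\end{definition}

\begin{example}
For $\Xi_r$, take a node of value $x$ with $r$ looping successors, the $j$th having label $y_j$ and value $x_j$. Let $x\perp B$ for every proper subset $B$ of $\{x_1,\dots,x_r\}$, and close under \textup{(O1)} and \textup{(O3)}. The first node satisfies $\Xi_r$.
\end{example}

\begin{lemma}\label{lem:realize}
If $\Phi$ holds in a frame, then it is satisfiable in all sufficiently large dimensions, by QMCs whose transitions are multiples of diagonal unitary channels.
\end{lemma}
\begin{proof}
For each pair $\beta=(z,A)$ with $z\perp A$, let $\theta_\beta(y)$ be $0$ for $y=z$, be $\pi/2$ for $y\in A$, and be $\pi/4$ otherwise. Define
\[
V_y=\bigoplus_\beta\operatorname{diag}\bigl(e^{\mathrm i\theta_\beta(y)},e^{-\mathrm i\theta_\beta(y)}\bigr)\oplus\mathbf I,
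\]
where the last block has any size, possibly zero. Give an edge $(v,w)$ the super-operator $\{V_{\delta(w)}V_{\delta(v)}^\dag\}$ divided by the out-degree of $v$. Products telescope along paths. So a path from value $x$ to value $y$ has Kraus span $\mathbb CV_yV_x^\dag$.

We claim that the span of $\{V_yV_x^\dag:y\in B\}$ is null exactly when $x\perp B$. If $x\perp B$, the vector $(1,1)/\sqrt2$ in block $(x,B)$ kills it.

Conversely, let $\psi$ kill it, and assume $B\ne\emptyset$. The Hermitian part of $V_yV_x^\dag$ is the scalar $\cos(\theta_\beta(y)-\theta_\beta(x))\ge0$ on block $\beta$, and is $1$ on the last block. So $\psi$ has a nonzero component in some block $\beta=(z,A)$, and there $|\theta_\beta(y)-\theta_\beta(x)|=\pi/2$ for all $y\in B$. Either $x=z$ and $B\subseteq A$, or $x\in A$ and $B=\{z\}$. In both cases $x\perp B$.

Block $(x,\emptyset)$ shows that $V_yV_x^\dag$ is scalar only for $y=x$. By \eqref{eq:01}, Lemma~\ref{lem:rigid} and induction on formulas, the frame and the QMC satisfy the same formulas at every node. \qed
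\end{proof}

For the converse, the natural value of a path is its accumulated super-operator. There may be infinitely many of these. We cut them off with a clock that never runs backwards.

\begin{lemma}\label{lem:flatten}
If $\Phi$ is satisfiable, then it holds in a frame.
\end{lemma}
\begin{proof}
Let $s_0\models\Phi$ in $(S,Q,L)$. Form the free product of the group of unitary channels with the free group on the non-unitary transitions. For a transition $(s,t)$, let $\gamma_{st}$ be its unitary channel if it is unitary, and its free generator otherwise. For a path $w$, let $\gamma_w$ be the product of these elements in the order of composition.

Evaluate a group element $g$ on its reduced word. A free generator is read as $Q(s,t)$, and its inverse as the adjoint super-operator. Let $\K(g)$ be the Kraus span of the result. Then $\K(1)=\mathbb C\mathbf I$ and $\K(g^{-1})=\K(g)^\dag$. No free generator cancels in $\gamma_w$. Hence $\K(\gamma_w)=\K(Q(w))$, and $\gamma_w=1$ exactly when all transitions of $w$ are unitary and $Q(w)$ is a multiple of $\I$.

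Let $G$ be the finite set consisting of all $\gamma_{st}$, all unitary channels of the form $\Delta_t(q)$ with $t\in S$ and $q\in P$, and their inverses. We work in the subgroup generated by $G$, with word length $|g|$. Choose $\ell$ so that, for all $s\in S$ and $p\in P$, the witnesses of length at most $\ell$ already span $\K(\Delta_s(p))$. Put $R=h(\ell+2)+1$, where $h$ is the depth of $\Phi$.

The frame has nodes $(s,g,\kappa)$ with $|g|\le\kappa\le R$, labelled as $s$. We call $\kappa$ the \emph{clock}. A node with clock $R$ has only a loop. Any other node has an edge to $(t,\gamma_{st}g,\max(\kappa,|\gamma_{st}g|))$ for each transition $(s,t)$. So each edge increases the clock by $0$ or $1$. Put
\[
\delta(s,g,\kappa)=(g,\max(\kappa,|g|+1)).
\]
Let $(g,\sigma)\perp A$ if the space
\[
\sum\bigl\{\K(g'g^{-1}):(g',\sigma')\in A,\ |\sigma'-\sigma|\le\ell+1\bigr\}
\]
is null. Conditions (O1)--(O3) follow from the stated properties of $\K$.

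We show by induction that a subformula of depth at most $j$ has the same truth value at $v=(s,g,\kappa)$ and at $s$, provided that $\kappa<R-j(\ell+2)$. Applied to $(s_0,1,0)$, this proves the lemma. Only the two quantifiers over a path formula $p$ need an argument.

Write $\delta(v)=(g,\sigma)$, so that $\sigma\in\{\kappa,\kappa+1\}$. Call a node \emph{near} if its clock is at most $\kappa+\ell+2$. Near nodes have clock below $R$, and the induction hypothesis applies at them. A path from $v$ to a near node consists of near nodes. It is therefore the lift of a path $w$ from $s$, and it ends with group element $\gamma_wg$. It is a $p$-run, or a $p$-witness, exactly when $w$ is.

\emph{The case $\F_{=0}[p]$.} A witness from $v$ with end value $(g',\sigma')$ and $|\sigma'-\sigma|\le\ell+1$ ends at a near node. So it contributes a subspace of $\K(\Delta_s(p))$. Conversely, every witness from $s$ of length at most $\ell$ lifts to a witness of this kind. The space tested by $\delta(v)\perp D(v,p)$ is thus exactly $\K(\Delta_s(p))$.

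\emph{The case $\F_{=1}[p]$.} Suppose that $\Delta_s(p)=\I$. By Lemma~\ref{lem:rigid}, $\gamma_w\in G$ for every $p$-run $w$ from $s$. The lifts of these runs therefore have clocks in $[\kappa,\sigma]$, and their nodes are near. By induction on length, they are all the $p$-runs from $v$. So $(v,p)$ is sure. A witness has $\gamma_w=1$ and a final clock in $[\kappa,\sigma]$, so its end value is $(g,\sigma)$.

Conversely, suppose that $v\models\F_{=1}[p]$. Every $p$-run from $v$ extends to a witness with final clock at most $\sigma$, so all its nodes are near. By induction on length, these runs are the lifts of all the $p$-runs from $s$. Thus $(s,p)$ is sure, and $\gamma_w=1$ for all its witnesses. Lemma~\ref{lem:rigid} gives $\Delta_s(p)=\I$. \qed
\end{proof}

\subsection{Reducing frames to tableaux}
We have no bound yet on the number of values in a frame. So we record only how the sets $D(v,p)$ at adjacent nodes are related.

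\begin{definition}
A \emph{diagram} on a finite set consists of a preorder $\le$ and a relation $\perp$ between elements and subsets. Write $\approx$ for the equivalence of $\le$, and $\down A$ for the downward closure of $A$. Call $i$ \emph{single} if $i\perp\emptyset$. We require:
\begin{itemize}
\item[\textup{(D1)}] if $i\perp A$, $j\approx i$ and $B\subseteq\down A$, then $j\perp B$;
\item[\textup{(D2)}] $i\perp\{i\}$ never holds;
\item[\textup{(D3)}] if $i\perp\{j\}$ and $j$ is single, then $j\perp\{i\}$;
\item[\textup{(D4)}] if $j\le i$ and $i$ is single, then $j\approx i$.
\end{itemize}
\end{definition}

A \emph{type} consists of a diagram on $P$ and a truth assignment to the state subformulas of $\Phi$ that respects the Boolean connectives. It must satisfy these conditions:
\begin{itemize}
\item $\one$ is single, and $\one\not\le\zero$;
\item $p\approx\one$ if $p$ accepts, and $p\approx\zero$ if $p$ rejects;
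\item a subformula $\F_{=1}[p]$ is true exactly when $p\le\one$;
\item a subformula $\F_{=0}[p]$ is true exactly when $\one\perp\{p\}$.
\end{itemize}
Let $P'$ be a primed copy of $P$. A \emph{link} from a type $\tau$ to a type $\tau'$ is a diagram on $P\cup P'$ that restricts to the diagram of $\tau$ on $P$ and to that of $\tau'$ on $P'$. It must satisfy $\zero\approx\zero'$, and $(p^+)'\le p$ whenever $p$ continues in $\tau$.

Some non-inclusions have to be justified by a path. A \emph{request} is a pair $(q,A)$ with $q\in P$ and $A\subseteq P$. It is \emph{met} in a type if $q\notin\down A$, and either $q$ accepts or $q\le\zero$. If $q$ continues at the source of a link, the link \emph{passes} the request on as
\[
\bigl(q^+,\ \{r\in P: r'\le a\text{ for some }a\in A\}\bigr).
\]
If $\zero\in A$, then $\zero$ also belongs to the new set. A possibly empty path of links \emph{serves} a request if it passes the request along and the result is met at its end. A type \emph{issues} the following requests:
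\begin{itemize}
\item[(R1)] $(q,A\cup\{\zero\})$ whenever $\one\perp A$ holds and $\one\perp\{q\}$ fails;
\item[(R2)] $(q,\{\zero\})$ whenever $q$ is single;
\item[(R3)] $(q,\{\one\})$ whenever $q\not\le\one$.
\end{itemize}
A link is \emph{$p$-strict} if $p$ continues at its source and $(p^+)'\not\approx p$.

\begin{definition}
A \emph{tableau} for $\Phi$ is a finite multigraph in which every vertex has an outgoing edge. Its vertices carry types, one of which makes $\Phi$ true, and its edges carry links between these types. Moreover:
\begin{itemize}
\item[\textup{(T1)}] every request issued at a vertex is served by a path from that vertex;
\item[\textup{(T2)}] if an unbounded until formula $p\in P$ continues at every vertex of a cycle, then no edge of the cycle is $p$-strict.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:totab}
If $\Phi$ holds in a frame, then it has a tableau.
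\end{lemma}
\begin{proof}
Take a new symbol $\sharp$. Let $\hat D(v,p)$ be $D(v,p)$ if $(v,p)$ is sure, and $D(v,p)\cup\{\sharp\}$ otherwise. These sets are nonempty. We have $\hat D(v,\one)=\{\delta(v)\}$ and $\hat D(v,\zero)=\{\sharp\}$. If $p$ continues at $v$ and $w$ is a successor of $v$, then $\hat D(w,p^+)\subseteq\hat D(v,p)$.

Any family $(\hat D_i)$ of these sets defines a diagram. Its preorder is inclusion. The relation $i\perp A$ means that $\hat D_i=\{x\}$ for a value $x$, and that $x\perp\bigl(\bigcup_{a\in A}\hat D_a\bigr)\setminus\{\sharp\}$. In this way the nodes of the frame receive types and its edges receive links. Condition (T2) holds because $\hat D(\cdot,p)$ can only decrease along the cycle, and so is constant on it.

Let $(q,A)$ be issued at $v$, and put $B=\bigcup_{a\in A}\hat D(v,a)$. There is some $z\in\hat D(v,q)\setminus B$. For (R1) this follows from (O1), and for (R2) and (R3) it is immediate. If $z\ne\sharp$, follow a $q$-witness with end value $z$. If $z=\sharp$, follow a $q$-run that extends to no witness. In both cases the run ends in a pair $(w,r)$ with $\hat D(w,r)=\{z\}$. All the sets indexed by the second component of the passed request stay inside $B$. So the request is met at $w$. \qed
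\end{proof}

For the converse, fix a tableau and replace every edge by two parallel copies. The result is again a tableau. Choose $N$ at least $|P|$ and at least the number of edges, and large enough that each issued request has a serving path of length at most $N$.

Unravel the tableau into a tree, starting at a vertex that makes $\Phi$ true. Runs and witnesses in the tree are defined by the types. An \emph{item} is a pair $(u,p)$ of a tree node and a formula $p\in P$. The link on each tree edge is a diagram on the items of its two ends. Let $\preceq$ be the preorder generated by all these diagrams. The \emph{name} $[u,p]$ is the equivalence class of $(u,p)$ under $\preceq$. Call an item $(u,p)$ \emph{null} if $\one\perp\{p\}$ in the type of $u$.

\begin{lemma}\label{lem:tree}
Let the item $(v,p)$ be null and the item $(w,q)$ be non-null.
\begin{enumerate}
\item We have $[v,\one]\not\preceq[v,p]$.
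\item If $[w,\one]=[v,\one]$, then some $q$-witness from $w$ of length at most $N$ ends at a node $u$ with $[u,\one]\not\preceq[v,p]$.
\item If $[w,\one]\preceq[v,p]$, then some $q$-witness from $w$ of length at most $N$ ends at a node $u$ with $[u,\one]\ne[v,\one]$.
\item For any nodes $t,u$, if an $r$-witness from $t$ to $u$ serves $(r,\{\one\})$, then $[u,\one]\ne[t,\one]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a shortest chain of $\le$-steps between two items. Two consecutive steps inside one link could be merged. A step inside one node belongs to every link at that node. Hence the chain either lies in one link or follows the geodesic between the two nodes, with one step per edge.

This has three consequences. First, $\preceq$ restricts to $\le$ on each link. Second, the nodes at which a given name occurs form a connected set. Third, let $b$ be a name occurring at a node $t$, and put $B_u=\{r:[u,r]\preceq b\}$. If $u'$ is a neighbour of $u$ that is farther from $t$, then
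\begin{equation}\label{eq:pass}
B_{u'}=\{r:(u',r)\le(u,a)\text{ for some }a\in B_u\}.
\end{equation}
Suppose that a request $(r,A)$ at $u$ satisfies $B_u\subseteq\down A$. By \eqref{eq:pass}, this inclusion persists when the request is passed along a path moving away from $t$. If the path serves the request and is a witness, then at its end $\one\notin B$. Taking $b=[t,\one]$ proves~(4).

Statement~(1) follows from the first consequence, (D1) and (D2).

For the rest take $t=v$ and $b=[v,p]$. We claim that
\begin{equation}\label{eq:perp}
[u,j]=[v,\one]\quad\text{implies}\quad j\perp B_u\text{ in the type of }u.
\end{equation}
At $u=v$ this is (D1), since $B_v=\down\{p\}$. The name $[v,\one]$ occurs all along the geodesic from $v$ to $u$. So \eqref{eq:pass} and (D1) carry the claim across each link of the geodesic.

In~(2), the claim gives $\one\perp B_w$. So $w$ issues $(q,B_w\cup\{\zero\})$. Take a serving path of length at most $N$. Since edges are doubled, we can choose its first edge, if it has one, not to lead towards $v$. The path then moves away from $v$. Its final request still contains $\zero$, so it is met by acceptance. The path is therefore a $q$-witness, and $\one\notin B$ at its end.

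Suppose that~(3) fails. The request (R1) with $A=\emptyset$ gives a $q$-witness from $w$ of length at most $N$. Either its length is zero, or it has copies in two different subtrees of $w$. In both cases $[v,\one]$ occurs at $w$, by connectedness, say as $[w,j]$. We have $\one\in B_w$, so \eqref{eq:perp} and (D1) give $j\perp\{\one\}$. By (D3), the item $(w,j)$ is null. Applying~(2) to $(w,j)$ and $(w,q)$ gives a witness of length at most $N$ whose end $u$ has $[u,\one]\ne[w,j]$. This is a contradiction. \qed
\end{proof}

The tree may have infinitely many names, so it must be folded into a finite structure. Recall that an \emph{inclusion dependency} is a sentence $\forall\bar x\bar y\,(R(\bar x,\bar y)\to\exists\bar z\,R'(\bar x,\bar z))$ with one atom on each side, the arguments being in any order. A \emph{fact} of a structure is a true ground atom.

\begin{theorem}[Rosati~\cite{Ros11}; see {\cite[Prop.~1.1]{BGO14}}]\label{thm:rosati}
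For every finite set of facts, finite set of inclusion dependencies and number $M$, there is a finite structure $\mathfrak A$ with the following properties. It contains the facts and satisfies the dependencies. Every Boolean conjunctive query with at most $M$ atoms that holds in $\mathfrak A$ holds in all structures that contain the facts and satisfy the dependencies.
\end{theorem}
In other words, any $M$ facts of $\mathfrak A$ map homomorphically into every such structure.

\begin{lemma}\label{lem:fromtab}
If $\Phi$ has a tableau, then it holds in a frame.
\end{lemma}
\begin{proof}
We view the tree as a relational structure whose elements are the nodes and the names. Each tableau vertex $g$ has a relation $R_g$. Its facts list a tree node over $g$, followed by the names at that node, with one position for each $\approx$-class of the type. Each tableau edge $e$ has a relation $R_e$. Its facts list the two ends of a tree edge over $e$, followed by their names, with one position for each $\approx$-class of the link.

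This structure satisfies two kinds of inclusion dependencies. The source and target projections of an edge fact are vertex facts. Every $R_g$-fact is the source of an $R_e$-fact, for each edge $e$ leaving $g$. Apply Theorem~\ref{thm:rosati} to these dependencies and the root fact, with a number $M$ specified below.

The nodes of our frame are the vertex facts of $\mathfrak A$, and its edges are given by the edge facts. Each node $\alpha$ has a type, which supplies its label. Let $\alpha[p]$ be its entry for $p$, and put $\delta(\alpha)=\alpha[\one]$. Paths of the frame project to the tableau. Every tableau path lifts from every node over its first vertex. For the moment, define runs, sureness, $D(\alpha,p)$ and null pairs by the types.

\emph{Certificates.} Let $z\in D(\alpha,p)$, and take a witness with end value $z$. Along it, the entry of the current formula changes only at links that are strict for that formula. There are at most $N$ of these. Indeed, for an unbounded until formula, (T2) prevents a strict edge from being used twice. Any other formula has runs of length at most $|P|$. The facts of the strict edges form a \emph{certificate} for $z$. If a homomorphism $\eta$ into the tree is defined on $\alpha$ and on the certificate, then $\eta(z)\preceq\eta(\alpha[p])$.

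\emph{Transfer to the tree.} Let $(\alpha,p)$ be null and $(\beta,q)$ be non-null. Collect the following facts:
\begin{itemize}
\item $\alpha$ and $\beta$;
\item one lift from $\beta$ of each tableau path of length at most $N$ that starts at its vertex, including the empty path;
\item a certificate for each end value of these lifts that lies in $D(\alpha,p)$, and one for $\delta(\alpha)$ if it lies there.
\end{itemize}
The number of these facts is bounded in terms of the tableau alone. Let $M\ge N+1$ be such a bound, and map the facts into the tree. Then $\alpha$ and $\beta$ go to the facts of nodes $v$ and $w$. Since facts list their tree nodes, the lifts go onto all the downward paths from $w$ of length at most $N$. Lemma~\ref{lem:tree}(1)--(3) now gives:
\begin{itemize}
\item[(a)] $\delta(\alpha)\notin D(\alpha,p)$;
\item[(b)] if $\delta(\beta)=\delta(\alpha)$, then $D(\beta,q)\not\subseteq D(\alpha,p)$;
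\item[(c)] if $\delta(\beta)\in D(\alpha,p)$, then $D(\beta,q)\ne\{\delta(\alpha)\}$.
\end{itemize}
Also $D(\beta,q)\ne\emptyset$, by (R1) with $A=\emptyset$.

\emph{Fidelity zero.} Define $x\perp A$ to hold if $A=\emptyset$, or if some null pair $(\alpha,p)$ satisfies
\[
\bigl(x=\delta(\alpha)\text{ and }A\subseteq D(\alpha,p)\bigr)
\quad\text{or}\quad
\bigl(x\in D(\alpha,p)\text{ and }A=\{\delta(\alpha)\}\bigr).
\]
Conditions (O1) and (O3) hold by construction, and (O2) holds by~(a). By (b), (c) and nonemptiness, $\delta(\beta)\perp D(\beta,q)$ holds exactly for the null pairs $(\beta,q)$.

\emph{Fidelity one.} Suppose that $p\le\one$ at $\alpha$. By (D4) and (D1), along every $p$-run the current formula is single and has entry $\delta(\alpha)$. Request (R2) extends the run to a witness. So $(\alpha,p)$ is sure and $D(\alpha,p)=\{\delta(\alpha)\}$.

Suppose instead that $p\not\le\one$. Lift a path of length at most $N$ that serves $(p,\{\one\})$. If it is a witness, map it into the tree. By Lemma~\ref{lem:tree}(4), its end value differs from $\delta(\alpha)$. If it is not a witness, its final formula is below $\zero$, and this persists along every extension of the run. Acceptance would give $\one\le\zero$, so $(\alpha,p)$ is not sure.

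By induction on subformulas, truth in the frame agrees with the types. Hence $\Phi$ holds at the root fact. \qed
\end{proof}

\subsection{Deciding whether a tableau exists}
We use a game between Builder and Spoiler. A position is a type, possibly with a pending request. A round has two moves.
\begin{enumerate}
\item Spoiler either keeps the pending request or \emph{resets}. Keeping is allowed only if there is a pending request and it is not met. A reset replaces it by nothing, or by any unmet request issued by the current type.
\item Builder chooses a link from the current type that passes the request on, or any link from that type if there is no request. The play moves to its target. Builder loses if there is no such link.
\end{enumerate}
Builder wins an infinite play if both of the following hold. Resets occur infinitely often. For each unbounded until formula $p\in P$, if infinitely many links are $p$-strict, then infinitely often $p$ does not continue.

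This is a Streett condition with at most $|P|+1$ pairs. Streett games with $n$ positions and $k$ pairs are determined with finite-memory strategies, and can be solved in time $n^{O(k)}k!$ (see~\cite{PiP06}).

\begin{lemma}\label{lem:game}
There is a tableau for $\Phi$ if and only if Builder wins from some type making $\Phi$ true, with no pending request.
\end{lemma}
\begin{proof}
Given a tableau, Builder walks through it and follows a serving path for the current request. This forces infinitely many resets. If $p$ continues forever from some round on, then (T2) prevents any $p$-strict edge from being used twice after that round. So Builder wins.

Conversely, fix a finite-memory winning strategy. Take as vertices the reachable pairs of a position and a memory state, with one edge for each choice of Spoiler. Spoiler can select any unmet issued request and keep it until it is met. It is eventually met, since the strategy wins. This gives (T1). Spoiler can also repeat any cycle forever, which gives (T2). \qed
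\end{proof}

\begin{algorithm}[H]
\caption{\textsf{Deciding satisfiability in unrestricted dimension.}}\label{alg}
\begin{algorithmic}[1]
\Require a qualitative QCTL formula $\Phi$.
\Ensure whether $\Phi$ holds in some QMC of finite dimension.
\State compute $P$ and enumerate all types and links;
\State construct and solve the Streett game;
\State \Return whether Builder wins from a type making $\Phi$ true, with no pending request.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity}
A diagram on $2|P|$ elements is described by $2^{O(|P|)}$ bits. The game therefore has $2^{2^{O(|\Phi|)}}$ positions and $O(|\Phi|)$ pairs. Algorithm~\ref{alg} runs in time $2^{2^{O(|\Phi|)}}$.

\subsection{Proving the lower bound}
One value $x$ can store exponentially many bits, namely the truth values of $x\perp A$ for different sets $A$. We use this as a tape.

\begin{lemma}\label{lem:hard}
Satisfiability in frames is 2EXPTIME-hard, even without step bounds.
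\end{lemma}
\begin{proof}
Fix an alternating Turing machine that uses exponential space, halts on every branch, and accepts a 2EXPTIME-complete language~\cite{CKS81}. A \emph{choice} is either a singleton consisting of an existential transition, or the nonempty set of all transitions for one universal state and scanned symbol. We may assume that a configuration leads to acceptance exactly when it is accepting, or when all the transitions of some choice apply to it and yield configurations that lead to acceptance.

Given an input, encode configurations as functions $C:\{0,1\}^n\to\{0,1\}$, with $n$ polynomial and a constant number of bits per tape cell. Consider the statements ``$C$ is initial'', ``the configuration $C$ is accepting'', and ``transition $t$ applies to the configuration $C$ and yields $C'$''. By inspecting windows of three cells, each can be written as
\[
\forall a^1,\dots,a^k\in\{0,1\}^n:\ \theta\bigl(a^1,\dots,a^k,\ (C(a^l))_{l\in[k]},\ (C'(a^l))_{l\in[k]}\bigr).
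\]
Here $k$ is constant and $\theta$ is a Boolean formula of polynomial size. We call these formulas $\theta_{\rm init}$, $\theta_{\rm acc}$ and $\theta_t$. The first two do not involve $C'$.

\emph{The formula.} We use propositions $\mathtt{end}$, $\mathtt{leaf}$, $\mathtt{conf}_b$ and $\mathtt{chk}_{\theta,b,j}$, for $b\in\{0,1\}$ and $0\le j\le kn$. We use address bits $a_1,\dots,a_{kn}$, read as $k$ addresses $a^1,\dots,a^k$. We also use \emph{markers} $g_0,g_1$ and $f_{i,c}$, for $i\in[n]$ and $c\in\{0,1\}$. Let $\mathsf{Clean}$ say that $\mathtt{end}$ and all markers are false. Define
\[
\EX\,\Psi=\F_{>0}[\X(\mathsf{Clean}\wedge\Psi)],\qquad
\AG\Psi=\F_{=1}[\Psi\U\mathtt{end}],\qquad
\Is(m)=\F_{=1}[\true\U m].
\]
Let $\EX_b$ be $\EX$ with the marker $g_b$ permitted. For $l\in[k]$, put
\[
\pi_l=(\mathsf{Clean}\wedge\neg\mathtt{leaf})\U\Bigl(\mathsf{Clean}\wedge\mathtt{leaf}\wedge\bigvee_{i,c}\bigl(a^l_i=c\wedge\Is(f_{i,c})\bigr)\Bigr).
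\]
For $\beta\in\{0,1\}^k$, let $\mathsf{Read}_b(\beta)$ be $\EX$ applied to
\[
\Is(g_b)\wedge\neg\mathtt{leaf}\wedge\EX\Bigl(\neg\mathtt{leaf}\wedge\bigwedge_{i,c}\EX(\mathtt{leaf}\wedge\Is(f_{i,c}))\Bigr)\wedge\bigwedge_l(\F_{=0}[\pi_l]\leftrightarrow\beta_l).
\]
Let $\Omega$ be the conjunction of the following implications, over all $\theta$, $b$ and $j<kn$. The first is Ladner's binary-tree construction~\cite{Lad77}.
\[
\begin{aligned}
\mathtt{chk}_{\theta,b,j}&\to\EX(\mathtt{chk}_{\theta,b,j+1}\wedge\AG a_{j+1})\wedge\EX(\mathtt{chk}_{\theta,b,j+1}\wedge\AG\neg a_{j+1}),\\
\mathtt{chk}_{\theta,b,kn}&\to\bigvee_{\beta,\beta'}\bigl(\theta(a^1,\dots,a^k,\beta,\beta')\wedge\mathsf{Read}_b(\beta)\wedge\mathsf{Read}_{1-b}(\beta')\bigr),\\
\mathtt{conf}_b&\to\mathtt{chk}_{\theta_{\rm acc},b,0}\vee\bigvee_{\text{choices }T}\ \bigwedge_{t\in T}\mathsf{Move}_{t,b}.
\end{aligned}
\]
The second read is omitted for $\theta_{\rm init}$ and $\theta_{\rm acc}$, and
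\[
\mathsf{Move}_{t,b}=\EX\bigl(\Is(g_{1-b})\wedge\EX(\mathtt{chk}_{\theta_t,b,0}\wedge\EX_b\,\EX\,\mathtt{conf}_{1-b})\bigr).
\]
Enumerate the markers $f_{i,c}$ as $m_1,\dots,m_{2n}$, and put
\[
\Psi_0=\Is(g_0)\wedge\EX(\mathtt{conf}_0\wedge\mathtt{chk}_{\theta_{\rm init},0,0}\wedge\AG\Omega),\qquad
\Psi_j=\Is(m_j)\wedge\EX\,\EX\,\Psi_{j-1}.
\]
The reduction outputs $\EX\,\Psi_{2n}$, which has polynomial size.

\emph{From a frame to acceptance.} The formula $\EX\,\Psi$ provides a clean successor satisfying $\Psi$. The formula $\AG\Psi$ forces $\Psi$ along every path that avoids $\mathtt{end}$.

Say that a marker $m$ \emph{stores} $x$ at $v$ if $D(v,\true\U m)\subseteq\{x\}$. This property passes from a node not labelled $m$ to its successors. If $v\models\Is(m)$, then $m$ stores $\delta(v)$ at $v$ and stores no other value there.

Follow the successors provided by the formula. From the first $\mathtt{conf}_0$ node onwards, $\Omega$ holds and each $f_{i,c}$ stores a fixed value $y_{i,c}$. For an address $a$ put $Y(a)=\{y_{i,a_i}:i\in[n]\}$. For a value $x$ let $C_x(a)$ be the truth value of $x\perp Y(a)$.

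Consider a $\mathtt{chk}_{\theta,b,0}$ node so reached, where $g_b$ stores $x$ and, if it is read, $g_{1-b}$ stores $x'$. The first implication generates every valuation of the address bits and keeps it fixed afterwards. At a node $v$ provided by $\mathsf{Read}_b(\beta)$, we have $\delta(v)=x$ and $D(v,\pi_l)=Y(a^l)$. One inclusion holds because the witnesses of $\pi_l$ are clean. The other follows from the two-step paths that $\mathsf{Read}_b$ demands. Thus $\beta_l=C_x(a^l)$, and likewise for the second read. So the statement expressed by $\theta$ holds for $C_x$ and $C_{x'}$.

In particular, at the first $\mathtt{conf}_0$ node, $g_0$ stores a value representing the initial configuration. Each $\mathsf{Move}_{t,b}$ leads to a $\mathtt{conf}_{1-b}$ node where $g_{1-b}$ stores a value representing the $t$-successor. By the third implication and induction on the height of the computation tree, the input is accepted.

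\emph{From acceptance to a frame.} Take a finite accepting computation tree. Use distinct values $*$, $y_{i,c}$, and $x_\mu$ for each of its nodes $\mu$. Let $x_\mu\perp Y(a)$ whenever bit $a$ of the configuration at $\mu$ is $1$, and close under (O1) and (O3). The sets $Y(a)$ are pairwise incomparable, so $C_{x_\mu}$ is that configuration.

Build a finite tree with one child for each demanded $\EX$ or $\EX_b$, resolving disjunctions according to the computation. Nodes carry only the demanded propositions, except that address bits, once set, are inherited. Assign $y_{i,c}$ to the marker $f_{i,c}$. When $\Psi_0$ or a move demands $\Is(g_b)$, assign to $g_b$ the value $x_\mu$ of the new configuration. The nodes get values as follows.
\begin{itemize}
\item A node demanded to satisfy $\Is(m)$ gets the value currently assigned to $m$.
\item A child made for $\EX_b$ is labelled $g_b$ and gets the value currently assigned to $g_b$.
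\item Every other node gets $*$.
\end{itemize}
Below each childless node, append a path with one node for each marker. That node carries the marker, the inherited address bits, and the value currently assigned to the marker, or $*$ if there is none. Finish the path with a looping $\mathtt{end}$ node of value $*$.

Every demanded edge has an end of value $*$. This value occurs in no instance of $\perp$ with a nonempty set, so the demands $\EX$ and $\EX_b$ are fulfilled. The formulas $\AG\Psi$ are demanded only at nodes of value $*$, and all paths reach $\mathtt{end}$. Finally, after each assignment to a marker, every path visits that marker before it is assigned again. So every demanded $\Is(m)$ holds, and the root satisfies the formula. \qed
\end{proof}

\begin{theorem}[Decidability]\label{thm:free}
Satisfiability of qualitative QCTL over QMCs of unrestricted finite dimension is decidable. With step bounds in unary it is 2EXPTIME-complete, and hardness holds without step bounds.
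\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:realize} and~\ref{lem:flatten}, the problem coincides with satisfiability in frames. Lemmas~\ref{lem:totab}, \ref{lem:fromtab} and~\ref{lem:game} show that Algorithm~\ref{alg} decides it, and its running time is doubly exponential. Lemma~\ref{lem:hard} gives hardness. \qed
\end{proof}

\begin{corollary}
The following hold for qualitative QCTL.
\begin{enumerate}
\item From a satisfiable formula one can compute a number $d_0$ such that, in every dimension $d\ge d_0$, the formula has a model whose transitions are multiples of diagonal unitary channels.
\item No algorithm computes, for every satisfiable formula, the least dimension of a model.
\item The formulas valid in all finite dimensions form a decidable set. For each $d\ge2$, those valid in dimension $d$ are not recursively enumerable, so they have no sound and complete effective proof system.
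\end{enumerate}
\end{corollary}
\begin{proof}
For~(1), search for a frame and count the blocks in the proof of Lemma~\ref{lem:realize}. For~(2), a model of dimension one becomes a model of dimension two when each probability $c$ is replaced by $c\I$. So such an algorithm, together with Theorem~\ref{thm:free}, would decide satisfiability in dimension two. Statement~(3) follows from Theorems~\ref{thm:fixed} and~\ref{thm:free} by negating formulas. \qed
\end{proof}

\begin{remark}
Some restriction on thresholds is necessary in Theorem~\ref{thm:free}. The formula $\F_{=0}[\true\U\neg\F_{=1}[\X\true]]$ holds exactly when all reachable transitions are multiples of $\I$, because any witness of its until formula has a positive multiple of $\I$ as its super-operator. On such chains, squared fidelity is probability. Hence, if all thresholds with rational squares are admitted, satisfiability in unrestricted dimension is undecidable by~\cite{ChK24}.
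\end{remark}

\section{Conclusion}\label{S7}
We studied whether a qualitative fidelity specification can be met by a finite QMC. In a fixed dimension $d\ge2$, fidelity-zero tests can certify the dimensions of Kraus spans, and this suffices to simulate counter machines. When any finite dimension is allowed, three axioms on a finite relation capture satisfiability, and the problem is 2EXPTIME-complete for unary step bounds.

We leave the following questions open:
\begin{itemize}
\item the exact complexity for binary step bounds, where our algorithm takes triply exponential time;
\item the optimal growth of the sufficient dimension $d_0$ with the size of the formula;
\item whether satisfiability in dimension $d$ always implies satisfiability in dimension $d+1$; and
\item the case of infinite-dimensional spaces, where the proof of Lemma~\ref{lem:rigid} no longer applies.
\end{itemize}

\end{document}
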